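# Poisson or Dense: Departure Processes of Multi-Class FCFS Networks with Finite Service Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for queueing networks rely on a family of arrival processes that is preserved by passage through a queue, superposition and thinning. We determine what these operations generate when jobs follow prescribed routes. We consider feed-forward networks of first-come first-served single-server queues with Poisson inputs. All service times follow one law, positive and with finite moments of all orders, up to a speed that may differ between stations. For the exponential law, the departure processes are known to be independent and Poisson. We prove that for every other such law they are dense among all jointly stationary point processes of the same intensities, even if every station is restricted to an arbitrarily small load. Consequently, for these laws, **(a)** no uncertainty set that limits bursts is preserved by all such networks, and **(b)** the load and service law of a station do not bound its mean queue length. The proof turns any departure from exponentiality into a one-way interaction between classes of jobs, which amplifies Poisson noise into a periodic flow.

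*Key words:* Queueing Networks, Burke's Theorem, Robust Queueing, Point Processes, Synchronization

## 1. Introduction

The analysis of queueing networks rests on a closure property. Burke (1956) showed that an exponential server turns a Poisson process into a Poisson process. Kelly (1979) showed that the property extends to networks in which flows share first-come first-served (FCFS) queues and then separate along their own routes. Each station can then be analyzed in isolation.

For other service laws the departures are not Poisson (Finch (1959)), and much effort has gone into finding a larger family of flows that is still closed. Whitt (1983) describes a flow by two moments, and Whitt and You (2022) by its index of dispersion. Bandi et al. (2015) make closure the organizing principle of their robust queueing theory. They require the inter-arrival times $T_1,T_2,\ldots$ preceding a given job to satisfy

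$$T_1+\cdots+T_m\ \ge\ m/\lambda-\Gamma m^{1/\alpha},\qquad m\ge1. \tag{1}$$

They show that sets of this form are preserved by superposition, by a cyclic form of thinning, and by passage through an adversarial server. Their computations on single-class networks are largely insensitive to network size.

This raises the question of which families are closed when the servers are random. One might expect a nearly exponential service law to keep all flows nearly Poisson, at least in light traffic. We answer the question in Kelly's multi-class setting, for service laws with all moments finite and with server speeds unrestricted. *Either the service law is exponential and all departure processes are Poisson, or lightly loaded networks approximate every stationary point process of finite intensity.*

Three lines of work are closest to ours.

**(a) Queues in tandem.** A long line of identical queues forgets its input. This was proved by Mountford and Prabhakar (1995) for exponential servers, and by Prabhakar (2003) for general servers under further hypotheses. Our result shows how different the picture is when flows can separate and merge again.

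**(b) Comparison with exponential networks.** Harchol-Balter and Wolfe (1995) asked when constant service times give a smaller average delay than exponential ones. They established the comparison for Markovian routing and showed by example that it can fail otherwise; see also Harchol-Balter (1995) and Mitzenmacher (1997). Bonald et al. (2001) conjectured that flows which enter a network no burstier than Poisson remain so. We show that in our model the comparison fails at individual stations by an unbounded factor, for every non-exponential law and at every load.

**(c) Synchronization and adversarial traffic.** Rybko et al. (2009) found spontaneous oscillations in closed priority networks at high load. Rybko et al. (2010) excluded them at low load for mean-field copies of a fixed network. An adversary who controls the arrivals can create large FCFS delays at low load (Charny and Le Boudec (2000), Andrews (2009)). Our networks have no priorities, feedback or adversary, and we identify all the flows they can approximate.

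The paper is organized as follows.

**(a)** Section 2 presents the model and the main theorems.

**(b)** Section 3 shows that non-exponential servers allow one class of jobs to act on another with no reaction, apart from a background term common to all classes.

**(c)** Section 4 uses this interaction to build a nearly periodic flow, which we call a clock.

**(d)** Section 5 uses the clock to place individual jobs at prescribed times, and proves the main theorems.

The expansion in pairs of jobs follows the spirit of the light-traffic theory of Reiman and Simon (1989). The resulting phase equations are of the type studied by Kuramoto (1984), and one-way couplings are familiar in the physics of non-reciprocal systems (Fruchart et al. (2021)).

## 2. Proposed Framework

### 2.1. The Network Model

We fix a random variable $S$ with law $G$.

**ASSUMPTION 1.** *$S>0$ almost surely, $\mathbb E S=1$, and $\mathbb E S^p<\infty$ for every $p\geq 1$.*

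A *network* has finitely many numbered single-server FCFS stations with unlimited waiting room. At a station of speed $\mu$, the service times are independent copies of $S/\mu$ for all jobs. There are finitely many *routes*. Each route visits an increasing, possibly empty, sequence of stations and has its own Poisson input. All inputs and service times are independent, and ties are broken at random.

In a *$\rho$-network*, every station has load at most $\rho<1$. We work in steady state. Applying Loynes (1962) station by station shows that the steady state exists, is ergodic, and couples in finite time with the network started empty.

A *flow* is the point process of exit times of a set of routes. The components of a vector of flows use disjoint sets of routes. By the splitting property of Poisson processes, jobs may also make independent random routing choices with finitely many outcomes.

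Let $F=(F_1,\ldots,F_k)$ be jointly stationary point processes on $\mathbb R$ with intensities $\lambda_c\in(0,\infty)$. Multiple points are allowed. We call $F$ *$\rho$-attainable* if it is a limit in distribution, for the vague topology, of vectors of flows of $\rho$-networks with the same intensities.

We also use *delay lines* as an auxiliary device. A delay line holds each job for a bounded time, determined by random marks that the job draws independently of the other jobs. Networks contain no delay lines unless we say so.

### 2.2. Main Results

**THEOREM 1 (Poisson or Dense).** *Let Assumption 1 hold and let $0<\rho<1$.*

**(a)** *If $G$ is exponential, then $F$ is $\rho$-attainable if and only if its components are independent Poisson processes.*

**(b)** *If $G$ is not exponential, then every jointly stationary $F$ with finite positive intensities is $\rho$-attainable.*

Part (a) is known: in an exponential network the routes have independent Poisson exit processes (Kelly (1979), Section 3.1). In that case a station of load $\rho$ holds $\rho/(1-\rho)$ jobs on average.

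**THEOREM 2 (Congestion at Every Load).** *Let Assumption 1 hold, let $G$ be non-exponential, and let $0<\rho<1$.*

**(a)** *For all $B,\varepsilon>0$, some $\rho$-network has a station of load $\rho$ at which a fraction at least $1-\varepsilon$ of the jobs wait longer than $B$ mean service times.*

**(b)** *If delay lines are allowed, there are $\rho$-networks with an arbitrarily large number $J$ of stations in which one station holds at least $cJ^{1/11}$ jobs on average. Here $c=c(G,\rho)>0$.*

From now on, $G$ satisfies Assumption 1 and is not exponential.

### 2.3. Removing Delay Lines

**LEMMA 1 (Common Idle Times).** *Consider a sequence of stations and a limiting station, with stationary ergodic inputs on one probability space. Suppose that the measures of arriving work converge vaguely in probability, and that the loads converge to the limiting load, which is less than one.*

*Then, for every $t$ and $\varepsilon>0$, there is a finite set of times before $t$ with the following property. For large $n$, with probability at least $1-\varepsilon$, the $n$th station and the limiting station are both empty at one of these times.*

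*Proof of Lemma 1.* A work measure $M$ produces the workload $V(s)=\sup_{u\le s}\{M(u,s]-(s-u)\}$. Stationary measures have no fixed atoms, so this formula gives $\mathbb P(V(s)>0,\,V^n(s)=0)\to0$.

The probability of being empty is one minus the load. Hence $\mathbb P(V^n(s)=0)\to\mathbb P(V(s)=0)$, and therefore $\mathbb P(V(s)=0,\,V^n(s)>0)\to0$. The limiting station is almost surely empty at some rational time before $t$. A large finite set of rationals therefore suffices. □

**LEMMA 2.** *Consider a $\rho$-network with delay lines in which, almost surely, no two jobs arrive together at a station downstream of a delay line. Its vectors of flows are $\rho$-attainable.*

*Proof of Lemma 2.* Round each delay up to a positive multiple $\delta$ of $1/m$. Send the jobs with rounded delay $\delta$ through $m$ successive banks of parallel stations of speed $m/\delta$. In each bank, a job picks a station uniformly at random.

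Consider a bank of $B$ stations. Let $A$ be its number of arrivals in $[0,1]$, and $Y$ its number of busy stations at time $0$. The mean number of these arrivals that wait is at most $\mathbb E[A\min\{1,(A+Y)/B\}]$. This tends to zero as $B\to\infty$, because $\mathbb EY$ does not depend on $B$.

Choose the bank sizes successively so that the loads are at most $\rho$ and a fraction at most $m^{-2}$ of the jobs wait in each bank. By the law of large numbers, the time a job spends in the $m$ banks converges in probability to its prescribed delay.

Give each job the same original marks and service times in all these networks. We claim that at every point of the network, and for every $\varepsilon>0$, the fraction of jobs whose passage time is in error by more than $\varepsilon$ tends to zero. By stationarity, these jobs have the same intensity whether they are counted at their original or their approximate times. So the claim also says that, with probability tending to one, none of them appears in a given bounded interval.

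We have just shown that the claim passes through a delay line. At a station, Lemma 1 supplies a common empty time. From then on, a bounded interval contains finitely many arrivals without ties, so their departure times converge. The claim follows by induction through the network. □

## 3. The Interaction of Two Jobs

A *module* consists of three stations in series, of unit speed in this section. A job of *type* $\theta=(\theta_1,\theta_2)$ is held for time $\theta_1$ before the second station and for time $\theta_2$ before the third.

Suppose that only two jobs are present. The tagged job enters a time $u\in\mathbb R$ after the other, and its type minus the other's is $d\in\mathbb R^2$. Let $w(u,d)$ be its expected total waiting time. For bounded, compactly supported $z,z':\mathbb R^2\to\mathbb C$, define

$$\kappa(d)=\int w(u,d)\,du,\qquad q(z,z')=\iint\kappa(\theta-\theta')\,z(\theta)\,\overline{z'(\theta')}\,d\theta\,d\theta'.$$

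**PROPOSITION 1.** *There is a function $z$ with $\operatorname{Re}q(z,z)<0$ and $\operatorname{Im}q(z,z)\ne0$.*

*Proof of Proposition 1.* A job that reaches a station with lag $u$ has mean wait $\varphi(u)=\mathbb E(S-u)^+\mathbf 1_{\{u>0\}}$. For $\xi>0$,

$$\int_0^\infty\varphi(u)\sin(\xi u)\,du=\xi^{-2}\,\mathbb E[\xi S-\sin\xi S]>0. \tag{2}$$

Let $P$ be the transition kernel of the lag across one station. It sends $u>0$ to $(u-S_1)^++S_2$, where $S_1,S_2$ are independent copies of $S$, and it acts symmetrically on $u<0$.

The map $u\mapsto(u-S_1)^+$ sends Lebesgue measure on $(0,\infty)$ to itself plus an atom at zero of mean mass one. Hence $\mathrm{Leb}\,P=\mathrm{Leb}+f$, where $f$ is the finite symmetric signed measure given by

$$f(dv)=G(dv)-\mathbb P(S>v)\,dv,\qquad v>0 .$$

This measure vanishes only for the exponential law. We may therefore fix $\xi>0$ at which its Fourier transform $\hat f(\xi)$, a real number, is nonzero.

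Adding the waits at the three stations gives, for almost every $d$,

$$\kappa(d)=3\!\int\!\varphi+\int\! f(du)\big[\varphi(u+d_1)+\varphi(u+d_2)\big]+\iint\! f(du)P(u+d_1,dv)\,\varphi(v+d_2).$$

Let $P_0(u,\cdot)$ be the law of $u-S_1+S_2$. Then $\kappa$ is the sum of a bounded function of $d_1$, one of $d_2$, one of $d_1+d_2$, and

$$\kappa_*(d)=\iint f(du)\,(P-P_0)(u+d_1,dv)\,\varphi(v+d_2).$$

The measure $(P-P_0)(u,\cdot)$ has total variation at most $2\mathbb P(S>|u|)$, so $\kappa_*$ is integrable. With $\hat\varphi(\zeta)=\int\varphi(u)e^{-i\zeta u}du$, Fubini's theorem and symmetry give

$$\int\kappa_*(d)e^{-i(\xi d_1+\zeta d_2)}\,dd=\hat f(\xi)\,\Psi(\zeta)\,\hat\varphi(\zeta), \tag{3}$$

where

$$\Psi(\zeta)=2\operatorname{Re}\Big\{\mathbb E e^{i\zeta S}\cdot\mathbb E\int_0^Se^{-i\xi u}\big(1-e^{i\zeta(u-S)}\big)du\Big\}.$$

We have $\Psi(0)=0$ and $\Psi'(0)=2\int\varphi(u)\sin(\xi u)\,du>0$. Thus $\hat f(\xi)\Psi(\zeta)<0$ for all small $\zeta$ of one sign. For such $\zeta$ we have $\operatorname{Re}\hat\varphi(\zeta)>0$, and $\operatorname{Im}\hat\varphi(\zeta)\neq0$ by Eq. (2). Fix such a $\zeta\notin\{0,\xi\}$. The number in Eq. (3) then has negative real part and nonzero imaginary part.

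Let $\chi$ be real, smooth and compactly supported, with $\int\chi^2=1$ and autocorrelation $\chi_2$. For $z(\theta)=R^{-1}\chi(\theta/R)e^{-i(\xi\theta_1+\zeta\theta_2)}$,

$$q(z,z)=\int\kappa(d)\,e^{-i(\xi d_1+\zeta d_2)}\chi_2(d/R)\,dd .$$

As $R\to\infty$, the contribution of $\kappa_*$ tends to (3). Each of the other three terms is constant along a direction in which the exponential oscillates, with frequency $\zeta$, $\xi$ or $\xi-\zeta$. Repeated integration by parts in that direction shows that its contribution tends to zero. □

**PROPOSITION 2 (One-Way Interaction).** *There exist $D,\gamma>0$, an integer $r$, and functions $z_{c,l}$ for $0\le c\le3$ and $1\le l\le r$, supported in $[0,D]^2$ and bounded in modulus by $D^{-2}$, such that*

$$\frac12\sum_{l=1}^r q(z_{c,l},z_{c',l})=-i\gamma\,\mathbf 1_{\{c=c'+1\}}. \tag{4}$$

*Proof of Proposition 2.* Take $z$ from Proposition 1. The three numbers $q(z,z)$, $q(\bar z,\bar z)=\overline{q(z,z)}$ and $q(|z|,|z|)>0$ generate $\mathbb C$ as a convex cone.

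The matrices $(v_c\bar v_{c'})$ with $v\in\mathbb C^4$ span all complex $4\times4$ matrices, and $q(v_cz,v_{c'}z)=v_c\bar v_{c'}q(z,z)$. Every complex matrix is therefore a finite sum of the form on the left of Eq. (4).

Translating all the functions together places their supports in a square $[0,D]^2$ without changing $q$. Multiplying them by a small constant gives the bound and only changes $\gamma$. □

## 4. The Clock Process

This section proves the following theorem. Let $U$ be uniform on $[0,1)$, and write $\Pi_U=\sum_{m\in\mathbb Z}\delta_{U+m}$.

**THEOREM 3 (Clock).** *For every $\rho\in(0,1)$, there are flows $C^n$ of $\rho$-networks, with intensities $r_n\to\infty$, such that $C^n/r_n\Rightarrow\Pi_U$.*

We use four classes of jobs. The Poisson input of class 0 has a small random Fourier component at a chosen frequency. By Proposition 2, each class can imprint an amplified copy of its component on the next class without losing its own. Three amplifications bring the component to order one.

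### 4.1. The Line

Fix $a>0$, let $L$ be a large integer, and set

$$N=L^{12},\qquad\omega=2\pi L^9,\qquad\mu=L^{26},\qquad g=L^{1/100}.$$

Classes $0,1,2,3$ arrive as independent Poisson processes of rate $N$. Job $j$ arrives at time $t_j$. All jobs traverse the same $n$ *stages*, grouped into *cycles* of $r$ stages.

Let $p_0$ be the uniform density on $[0,D]^2$, and extend $z_{c,l}$ periodically in $l$. In stage $l$, a job of class $c$ draws $(x,\theta)\in[0,1]\times[0,D]^2$ from the probability density

$$p_{c,l}(x,\theta)=p_0(\theta)+\operatorname{Re}\big(z_{c,l}(\theta)e^{i\omega x}\big).$$

The job is held for time $x$. It then crosses a module of speed $\mu$ with internal delays $\theta_1/\mu$ and $\theta_2/\mu$. Finally it is held for time $1-x+(2D-\theta_1-\theta_2)/\mu$. The total holding time is thus the same for every job. Every station has load $4L^{-14}$.

We measure progress along the line by $\sigma_l=\gamma N\omega\lfloor l/r\rfloor/\mu^2$. Let $n$ be the first stage with $\sigma_n\ge aL^2$, so that $n$ is of order $L^{33}$.

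Put $\beta=q(p_0,p_0)$ and $\Delta=1+(2D+3)/\mu+4\beta N/\mu^2$. Job $j$ completes stage $l$ at a time that we write as $l\Delta+X_j(l)$. Its *phase* $\vartheta_j(l)=\omega X_j(l)$ satisfies

$$\vartheta_j(l)=\omega t_j+\nu_j(l)+\omega\sum_{l'\le l}\Big(W_j(l')-\frac{4\beta N}{\mu^2}\Big). \tag{5}$$

Here $W_j(l)$ is its waiting time in stage $l$, and $\nu_j(l)/\omega$ is the centered sum of its first $3l$ service times.

Constants may depend on $G$ and $a$. The symbol $\tilde O$ hides a constant and a factor of at most $g^{10}$. An event is *overwhelming* if its probability is $1-O(L^{-A})$ for every $A$.

### 4.2. Two Estimates

The first estimate limits the influence of the remote past. It uses the last-passage representation of tandem queues (see Glynn and Whitt (1991)).

**LEMMA 3.** *With overwhelming probability, a given station of the line is idle at some time in a given interval of length $T_0=L^{34}$.*

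*Proof of Lemma 3.* It suffices to prove this for the line started empty and the interval $[t,t+T_0]$, uniformly in large $t$. Let $a_v$ be the $v$th external arrival time. Let $D^s_v$ be the $v$th departure time from station $s$, and $S^s_v$ the $v$th service time there. Holding times between stations are at most 3, so

$$D^s_v\le\max\{D^s_{v-1},\,D^{s-1}_v+3\}+S^s_v,\qquad D^0_v=a_v .$$

Let $m$ be the number of arrivals by time $t-T_0$. Iterating the recursion bounds $D^s_m$ by the maximum, over $y\ge0$, of $3s+a_{m-y}$ plus a sum of $y+s$ service times. This sum consists of one block of consecutive terms from each station, with indices in $[m-y,m]$.

The supremum of a random walk with negative drift has all moments finite when its steps do (Kiefer and Wolfowitz (1956)). Apply this to the steps $S-2$, and take a union bound over $y$, the station and the start of the block. With overwhelming probability, every such block of $v$ terms has sum at most $(2v+\sqrt{L+y})/\mu$.

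With overwhelming probability we also have $t-T_0-a_{m-y}\ge y/(8N)-1$ for all $y$. Since $s\le3n$,

$$D^s_m-(t-T_0)\le3s+1+\sup_{y\ge0}\Big\{\frac{2(y+s)+s\sqrt{L+y}}{\mu}-\frac y{8N}\Big\}=O(L^{33}).$$

Thus the station has served at least $m$ jobs by time $t$. With overwhelming probability, at most $16NT_0$ further jobs enter the line by time $t+T_0$, and the $16NT_0$ service times following the $m$th have sum less than $T_0$. □

Let $\mathcal F_l$ be generated by all arrivals and all random variables of the first $l$ stages. Put $h=4g^3/\mu$. Let $\widehat W_j(l)$ be the wait that job $j$ would have in stage $l$ if only the jobs entering the module within time $h$ of it were present, truncated at $3g^2/\mu$.

Call $j$ *uncrowded* in stage $l$ if at most $100N$ jobs $j'$ satisfy $|X_{j'}(l-1)-X_j(l-1)|\le3$. Let $K(y)=(1-|y|)^+$.

**LEMMA 4.** *If job $j$ of class $c$ is uncrowded in stage $l$, then*

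$$\mu^2\,\mathbb E[\widehat W_j(l)\mid\mathcal F_{l-1}]=\sum_{j'}K(y)\Big[\beta+\tfrac12\operatorname{Re}\big(q(z_{c,l},z_{c',l})e^{-i\omega y}\big)\Big]+O(N/\omega),$$

*where $c'$ is the class of $j'$ and $y=X_j(l-1)-X_{j'}(l-1)$.*

*Proof of Lemma 4.* Given $\mathcal F_{l-1}$, the entry times into the module are independent and have densities at most 2. The number $A$ of other jobs entering within $h$ of job $j$ therefore satisfies $\mathbb E A(A-1)=O(N^2h^2)$.

Replace $\widehat W_j(l)$ by the sum of the truncated waits that these jobs would cause one at a time. Nothing changes unless $A\ge2$. The mean changes by $O(N^2h^2g^2/\mu)$, which is $O(N/(\omega\mu^2))$.

For two jobs, the truncation and the restriction to lags at most $h$ matter only if one of their six service times exceeds $g/\mu$. By Assumption 1, both can be removed at a cost smaller than any power of $1/L$. The contribution of $j'$ is then

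$$\mu^{-2}\iiint w(u,\theta-\theta')\,\Lambda(y-u/\mu)\,du\,d\theta\,d\theta',\qquad\Lambda(y)=\int p_{c,l}(x,\theta)\,p_{c',l}(x+y,\theta')\,dx .$$

The function $\Lambda$ has Lipschitz constant $O(\omega)$, and $\int|u|\,w(u,d)\,du$ is bounded for bounded $d$. We may therefore replace $\Lambda(y-u/\mu)$ by $\Lambda(y)$, changing the integral by $O(\omega/\mu)=O(1/\omega)$. Integrating the terms that oscillate in $x$ gives

$$\Lambda(y)=K(y)\Big[p_0(\theta)p_0(\theta')+\tfrac12\operatorname{Re}\big(z_{c,l}(\theta)\overline{z_{c',l}(\theta')}e^{-i\omega y}\big)\Big]+O(1/\omega).$$

Summing over the $O(N)$ relevant jobs proves the lemma. The term $j'=j$ is absorbed in the error. □

### 4.3. The Phase Dynamics

Let $C_L$ be the exit process of class 3, shifted back by $n\Delta$, with time measured in units of $L^{-9}$. Its intensity is $L^3$. Let $\Xi$ be a centered, rotation-invariant complex Gaussian variable with $\mathbb E|\Xi|^2=\int(K*K*K)^2$.

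**PROPOSITION 3.** *As $L\to\infty$, $L^{-3}C_L$ converges in distribution to the image of Lebesgue measure under the flow of*

$$2\pi\dot y=\sin(\arg\Xi-2\pi y),$$

*run for time $a^3|\Xi|/24$.*

*Proof of Proposition 3.* Put $T=2T_0$, $R_l=10T(n+1-l)$ and $R=R_0$. We first fix a good event, and then argue deterministically.

**Step 1: The good event.** With overwhelming probability, the following statements hold for all $l\le n$.

**(E1)** For each class and each interval $I\subset[-2R,2R]$ of length at most 2, the sums over jobs of that class with $t_j\in I$ satisfy

$$\Big|\sum1-N|I|\Big|\le gL^6,\qquad\Big|\sum e^{im\omega t_j}\Big|\le gL^6\quad(m=1,2),\qquad\Big|\sum e^{i\omega t_j}\big(e^{i\nu_j(l)}-1\big)\Big|\le gL^{11/2}.$$

**(E2)** Every job with $|t_j|\le2R$ has all its service times at most $g/\mu$, and has $|\nu_j(l)|\le gL^{-1/2}$.

**(E3)** Let $y\in[-2R,2R]$ be an integer such that at most $100N$ jobs have $|X_j(l-1)-y|\le3$. Then no subinterval of $(l-1)\Delta+[y-1,y+1]$ of length $h$ contains more than $g$ entries into the module of stage $l$.

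**(E4)** For $|t_j|\le2R$, the sum of $\widehat W_j(l')-\mathbb E[\widehat W_j(l')\mid\mathcal F_{l'-1}]$ over the stages $l'\le l$ in which $j$ is uncrowded has modulus at most $g^2L^{-33/2}$.

**(E5)** Each station of stage $l$ is idle at some time in every subinterval of $(l-1)\Delta+[-2R,2R]$ of length $T$.

Each statement needs a union bound over only polynomially many events, with a fine grid of endpoints in (E1). The $\nu_j(l)$ are independent marks of variance $O(\omega^2n/\mu^2)=O(1/L)$. So (E1) follows from Bernstein's inequality for Poisson sums, the oscillating sums having means $O(N/\omega)$.

Statement (E2) follows from Assumption 1 and Rosenthal's moment inequality. In (E3), the number of entries in a fixed interval of length $2h$ is conditionally a sum of independent indicators with total mean $O(Nh)=o(1)$. Statement (E5) follows from Lemma 3.

For (E4) we use the inequality of Freedman (1975). A martingale with increments bounded by $b$ and total conditional variance at most $v$ leaves $[-x,x]$ with probability at most $2e^{-x^2/(2v+2bx)}$. Here $b=3g^2/\mu$, and Lemma 4 gives $v=O(ng^2N/\mu^3)=O(g^2L^{-33})$.

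On the good event we prove the following by induction on $l$.

> **(H$_l$)** If $|t_j|\le R_l$ or $|X_j(l)|\le R_l$, then in every stage $l'\le l$ job $j$ is uncrowded, $W_j(l')=\widehat W_j(l')$, and $|X_j(l')-t_j|\le L^{-17/2}$.

Statement (H$_0$) is trivial. Assume (H$_0$), …, (H$_l$).

**Step 2: Waiting times are local.** Shift time back by $l\Delta$. Consider a copy of the module of stage $l+1$ that receives only the jobs with $|X_j(l)|\le R_l-10$. By (H$_l$) and (E1), statements (E2) and (E3) apply to these jobs.

Divide them into clusters, starting a new cluster whenever the gap between entries exceeds $4g^2/\mu$. By (E3), a cluster has at most $g$ jobs and spans at most $h$. By (E2), it clears the module within $(3g^2+2D)/\mu$ of its last entry. Clusters therefore do not interact. Away from the two ends, the waits in the copy equal $\widehat W_j(l+1)$.

The first stations of the copy and of the true module have the same input on $(-R_l+11,R_l-10)$. Two stations with the same input have ordered workloads, so they agree once the more loaded one has emptied. By (E5) and the cluster bound, this takes time at most $T$. The same argument applies in turn to the second and third stations. Hence $W_j(l+1)=\widehat W_j(l+1)$ whenever

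$$-R_l+4T\le X_j(l)\le R_l-T. \tag{6}$$

These jobs are also uncrowded. A job below the range (6) has $X_j(l+1)<-R_l+8T$ by (E5). A job above it has $X_j(l+1)\ge X_j(l)-1>R_{l+1}$. So every job covered by (H$_{l+1}$) satisfies (6), and it remains to bound its displacement.

**Step 3: The phase equation.** A quantity evaluated at a real $\sigma$ will mean its value at the end of the last cycle with $\sigma_l\le\sigma$. Define $Z_{-1}=0$ and

$$Z_c(x,\sigma)=\frac1N\sum_{j\text{ of class }c}K(x-t_j)e^{i\vartheta_j(\sigma)},\qquad b(x)=\frac{r\beta}\gamma\Big(\frac1N\sum_jK(x-t_j)-4\Big).$$

Let $j$ be a job of class $c$ that satisfies (6). Insert Lemma 4 into Eq. (5). In the argument of $K$, replace positions by arrival times, at a cost of $O(L^{-17/2})$ per pair of jobs. Replace phases by their values at the start of the cycle, at a cost of $\tilde O(\omega/\mu)$ per pair.

By Eq. (4), the oscillating terms of one cycle then add up to $\gamma K(t_j-t_{j'})\sin(\vartheta_{j'}-\vartheta_j)$ if $j'$ has class $c-1$, and to zero otherwise. Using (E4) and $\sigma_n=O(L^2)$, we obtain for all $l'\le l+1$

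$$\vartheta_j(l')=\omega t_j+\nu_j(l')+\sigma_{l'}b(t_j)+\psi_j(\sigma_{l'})+\tilde O(L^{-13/2}), \tag{7}$$

where

$$\psi_j(\sigma)=\int_0^\sigma\operatorname{Im}\big(Z_{c-1}(t_j,s)\,e^{-i\vartheta_j(s)}\big)\,ds .$$

An incomplete cycle contributes only $\tilde O(\omega/\mu)$. The integrand involves only stages up to $l$. For those stages, Eq. (7) already holds for all jobs with $|t_{j'}|\le R_l$. The constants do not depend on $l$.

**Step 4: Amplification.** Put $Y_0(x)=Z_0(x,0)$ and $Y_c=K*Y_{c-1}$. By (E1), the functions $b,Y_0,Y_1,Y_2$ and their derivatives are $\tilde O(L^{-6})$. We claim that, up to stage $l$ and for $|x|\le R_l-c-1$,

$$Z_c(x,\sigma)=\frac{\sigma^c}{2^c\,c!}\,Y_c(x)+\tilde O(L^{2c-13/2}),\qquad c=0,1,2. \tag{8}$$

On an interval of length 2, the function $e^{i\sigma b}-1$ has supremum and variation $\tilde O(L^{-4})$. Summation by parts and (E1) therefore give, for each class $c$,

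$$\frac1N\sum_{j\text{ of class }c} K(x-t_j)\,e^{i(\omega t_j+\nu_j+\sigma b(t_j))}=Z_c(x,0)+\tilde O(L^{-13/2})=\tilde O(L^{-6}). \tag{9}$$

For class 0 we have $\psi_j=0$, so Eqs. (7) and (9) give Eq. (8).

Now let $c\in\{1,2\}$ and assume Eq. (8) for $c-1$. For jobs of class $c$ we get $\psi_j=\tilde O(L^{2c-6})$, and hence $\vartheta_j-\omega t_j=\tilde O(L^{-1/2})$. Substituting this into the definition of $\psi_j$ gives

$$i\psi_j(\sigma)e^{i\omega t_j}=\frac{\sigma^c}{2^c\,c!}\Big(Y_{c-1}(t_j)-\overline{Y_{c-1}(t_j)}\,e^{2i\omega t_j}\Big)+\tilde O(L^{2c-13/2}).$$

Also, by Eq. (7),

$$e^{i\vartheta_j}=e^{i(\omega t_j+\nu_j+\sigma b(t_j))}+i\psi_je^{i\omega t_j}+\tilde O(L^{2c-13/2}).$$

Multiply by $K(x-t_j)/N$ and sum over class $c$. The first term is negligible by Eq. (9). By summation by parts and (E1), the weighted sum of $Y_{c-1}(t_j)$ is $Y_c(x)+\tilde O(L^{-12})$, and the weighted sum containing $e^{2i\omega t_j}$ is $\tilde O(L^{-12})$. This proves Eq. (8).

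It follows that $\psi_j=\tilde O(1)$ up to stage $l+1$, in all four classes. Eq. (7) then gives $X_j(l+1)-t_j=\tilde O(L^{-9})$, which is below $L^{-17/2}$ for large $L$. This proves (H$_{l+1}$) and completes the induction.

**Step 5: The last class.** Put

$$\Xi_L=L^6Y_2(0)=N^{-1/2}\sum_{j\text{ of class }0}(K*K*K)(t_j)\,e^{i\omega t_j}.$$

Its mean is zero, because the Fourier transform of $K$ vanishes at $\omega$. The central limit theorem for Poisson sums and the Riemann–Lebesgue lemma give $\Xi_L\Rightarrow\Xi$.

For a job of class 3 with $|t_j|\le1/L$, Eqs. (7) and (8) give, uniformly in $j$ and in $v\le\sigma_n/L^2$,

$$\vartheta_j(vL^2)=\omega t_j+\int_0^v\frac{s^2}8\,|\Xi_L|\sin\big(\arg\Xi_L-\vartheta_j(sL^2)\big)\,ds+o(1).$$

By Gronwall's inequality and the tightness of $\Xi_L$, the rescaled exit time of the job differs by $o(1)$ in probability, uniformly in $j$, from the image of $L^9t_j$ under the stated flow with $\Xi_L$ in place of $\Xi$.

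By (H$_n$), no other job of class 3 exits in a bounded rescaled window. The points $L^9t_j$, each given mass $L^{-3}$, converge to Lebesgue measure. The proposition follows. □

*Proof of Theorem 3.* As $a\to\infty$, the limit in Proposition 3 converges almost surely to $\Pi_U$, where $U=\arg\Xi/2\pi \bmod 1$ is uniform. Each station of the line is preceded by a delay with a conditional density, so there are no ties and Lemma 2 applies. A diagonal sequence gives the theorem. □

## 5. The Overall Network Characterization

Fix $\rho$ and the intensities $\lambda_1,\ldots,\lambda_k$. Call $(U,F)$ *synchronized* if there are $\rho$-networks with vectors of flows $(C^n,F^n_1,\ldots,F^n_k)$, of intensities $r_n\to\infty$ and $\lambda_1,\ldots,\lambda_k$, such that

$$(C^n/r_n,\,F^n)\Rightarrow(\Pi_U,\,F).$$

This property is preserved under limits in distribution. By Theorem 3, it holds when the $F_c$ are Poisson processes independent of each other and of $U$. We describe two operations that preserve it. Each acts on one component and leaves the others unchanged.

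### 5.1. The Gate Operator

For $0<\delta<1$, the *gate* $(s,s+\delta)$ moves every point in $U+m+(s,s+\delta)$ to $U+m+s+\delta$, for each $m\in\mathbb Z$.

**PROPOSITION 4.** *If $(U,F)$ is synchronized and $F_c$ almost surely has no point in $U+s+\mathbb Z$, then applying the gate $(s,s+\delta)$ to $F_c$ preserves synchronization.*

*Proof of Proposition 4.* Suppose first that $\delta<\rho$. Split $C^n$ by fair coins, and keep one half as the new clock. Delay the other half by $s\bmod1$, using Lemma 2. Send it together with $F^n_c$ through a station of speed $r_n/(2\delta)$.

The arriving work converges to atoms of size $\delta$ at $U+s+\mathbb Z$, and the load converges to $\delta$. Take a Skorokhod representation. By Lemma 1, the workload converges in probability to the limiting workload $V$, uniformly on compact sets that avoid the atoms.

A job of $F_c$ that arrives at time $t$ therefore leaves at time $t+V(t)$ in the limit. This map is the gate.

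A longer gate is a composition of short gates taken from left to right, each starting inside the interval already emptied. □

### 5.2. The Spreading Operator

Gates can gather jobs, but they cannot separate them. To separate jobs we use the fact that the second job of a batch is much more likely to be very late than the first.

Let $T_1\le T_2\le\cdots$ now denote the exit times of a batch that enters $H$ empty unit-speed stations in series at time zero. The time $T_m$ does not depend on the jobs behind the $m$th.

**LEMMA 5.** *For every $B$ there exist $H$ and $\tau>0$ such that $\mathbb P(T_2>\tau)>B\,\mathbb P(T_1>\tau)$.*

*Proof of Lemma 5.* If $S$ is constant, take $H=1$ and $\tau=3/2$. Otherwise, let $S_{m,s}$ be the service time of job $m$ at station $s$. Then

$$T_1=\sum_{s\le H}S_{1,s},\qquad T_2=\max_{v\le H}\Big(\sum_{s\le v}S_{1,s}+\sum_{s\ge v}S_{2,s}\Big).$$

Take $B'>B$ distinct numbers $u\in(0,1)$, and keep only the indices $v=\lfloor uH\rfloor$. As $H\to\infty$, the standardized sums converge jointly to standard normal variables with correlations $1-|u-u'|<1$. With the same standardization, $T_1$ converges to a standard normal variable.

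By Bonferroni's inequality, the tail of the maximum of these $B'$ normal variables is asymptotic to $B'$ times the standard normal tail. Choose a high level first, and then a large $H$. □

Fix $0\le s_1<\cdots<s_M<1$, and put $s_{M+1}=s_1+1$. Call the points of $U+\{s_1,\ldots,s_M\}+\mathbb Z$ *slots*, and number them consecutively by $x\in\mathbb Z$.

**PROPOSITION 5 (Filling the Slots).** *Let $(U,F)$ be synchronized, with $F_c$ Poisson and independent of $U$. Let $\lambda_c<M$ and $\delta>0$. Preserving synchronization, we can replace $F_c$ by a process supported on the slots. Its occupation numbers $\eta(x)$ are independent of $U$, have an $M$-periodic law, and satisfy*

$$\sum_{x=1}^M\mathbb E\eta(x)=\lambda_c,\qquad\sum_{x=1}^M\mathbb E|\eta(x)-1|\le M-\lambda_c+\delta .$$

*Proof of Proposition 5.* Apply the gates $(s_m+\varepsilon,s_{m+1})$ and let $\varepsilon\to0$. This places the jobs on the slots, with independent Poisson occupation numbers $\eta_0(x)$.

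**(a) Rounds.** In a *round*, each slot $x$ draws an independent copy of $(T_m)$. Its $m$th job moves to slot $x+1$ if $T_m>\tau$, and stays otherwise. We show that a round preserves synchronization.

After any number of rounds, the process is ergodic with intensity $\lambda_c$. Indeed, it is a uniform shift of a periodic factor of independent variables. Send it through $H$ stations of large integer speed $v$. This preserves synchronization, by Lemma 1 and the continuity of departure times as functions of the ordered arrival times.

Then apply the gates $(s_m+\tau/v,\,s_{m+1})$. Their hypothesis excludes only countably many values of $\tau$, and the strict inequality of Lemma 5 survives a small increase of $\tau$.

Now let $v\to\infty$. With probability tending to one, the $H$ stations are empty at the start of a given window, and the batches in that window cross them separately. The limit is one round.

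**(b) Crossings.** Fix $0<\varepsilon_0<1-\lambda_c/M$, and let $0<\varepsilon<\varepsilon_0$. Apply Lemma 5 with $B=2/\varepsilon^2$. Put $p=\mathbb P(T_2>\tau)$, and consider $n=\lceil1/(\varepsilon p)\rceil$ rounds.

Let $I(x)$ indicate that $T_1>\tau$ at slot $x$ in some round. These indicators are independent of each other and of $\eta_0$, and have mean at most $\varepsilon$. Dominate them by indicators $I^*(x)$ of mean $\varepsilon_0$ with the same independence properties.

Let $A(x)$ be the total number of moves from $x$ to $x+1$. If $I(x)=0$, then slot $x$ never empties once it is occupied. Conservation of jobs therefore gives

$$A(x)\le\big(A(x-1)+\eta_0(x)+I^*(x)-1\big)^+ .$$

The increments have negative mean over a period. Also $A(x-y)=o(y)$ almost surely as $y\to\infty$, because a job moves at most $n$ slots. Iterating gives

$$A(x)\le A^*(x):=\sup_{y\ge0}\sum_{x-y<x'\le x}\big(\eta_0(x')+I^*(x')-1\big).$$

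The variable $A^*(x)$ is integrable, since the increments are independent and have exponential moments. Its law does not depend on $\varepsilon$.

**(c) Choosing when to stop.** Let $\eta_l$ be the configuration after $l$ rounds. A slot with at least two jobs emits a job with probability at least $p$. Hence

$$\frac1n\sum_{l<n}\sum_{x=1}^M\mathbb P(\eta_l(x)\ge2)\le\frac1{np}\sum_{x=1}^M\mathbb EA^*(x)=O(\varepsilon).$$

Stop after a deterministic number $l$ of rounds for which the inner sum is $O(\varepsilon)$. Since $\eta_l(x)\le\eta_0(x)+A^*(x-1)$, uniform integrability gives $\mathbb E(\eta_l(x)-1)^+\to0$ as $\varepsilon\to0$.

Rounds preserve the mean number of jobs per period. Therefore

$$\sum_{x=1}^M\mathbb E|\eta_l(x)-1|=M-\lambda_c+2\sum_{x=1}^M\mathbb E(\eta_l(x)-1)^+,$$

and a small $\varepsilon$ completes the proof. □

### 5.3. Proofs of the Main Results

*Proof of Theorem 1(b).* We first approximate $F$ by a uniformly shifted periodic pattern. Concatenate $m$ independent copies of the restriction of $F$ to $[0,R)$, and repeat the result with period $P=mR$.

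Let $\Phi$ be a bounded continuous function of the configuration that depends only on a window $[-t,t]$. By the strong law of large numbers, its average over all shifts of the pattern is, as $m\to\infty$, within $O(t\|\Phi\|_\infty/R)$ of $\mathbb E\Phi(F)$. This holds simultaneously for any finite set of such functions. The number $M_c$ of points of component $c$ in one period satisfies $M_c/P\to\lambda_c$.

Fix a typical outcome. Add $o(P)$ points so that $M_c>\lambda_cP$, and separate multiple points slightly. We obtain a deterministic periodic pattern whose uniform shift is arbitrarily close to $F$ in law, with each $M_c/P-\lambda_c$ positive and arbitrarily small.

Take $P$ as the unit of time. Start from independent Poisson flows. Apply Proposition 5 to each component in turn, using its points in the pattern as slots. All components share the same shift $U$.

Component $c$ then differs from the shifted pattern by a mean of at most $(M_c-\lambda_cP+\delta)/P$ points per original unit of time. This is arbitrarily small, so $F$ is $\rho$-attainable. □

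*Proof of Theorem 2.* **(a)** By Theorem 1, we can approximate the process that has a batch of $m$ jobs every $m/\rho$ time units. Send the approximating flow to a station of unit speed, whose load is then $\rho$.

The $v$th job of an approximate batch waits at least the sum of the preceding $v-1$ service times, less the width of the batch. By Fatou's lemma, the fraction of jobs that wait longer than $B$ has lower limit at least

$$\frac1m\sum_{v=1}^m\mathbb P(S_1+\cdots+S_{v-1}>B+1).$$

This exceeds $1-\varepsilon$ for large $m$.

**(b)** Use the line and the time unit of Proposition 3. Fix $a$ so large that, for large $L$, with probability at least $1/2$, some interval of length $\rho/8$ in $(-2,2)$ contains more than $L^3/2$ points of $C_L$.

Send $C_L$ to a station of speed $L^3/\rho$. During that interval and the following $\rho/8$ time units, the station completes at most $(1/4+o(1))L^3$ services with probability tending to one. It therefore holds at least $L^3/5$ jobs for a time $\rho/8$ inside $(-2,3)$.

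By stationarity, its mean queue length is at least a constant times $\rho L^3$. The number of stations is $J=3n+1=O(L^{33})$. □

### 5.4. Implications and Insights

The following remarks concern the multi-class networks of Section 2, with a non-exponential law satisfying Assumption 1.

**(a) There is no intermediate closed family.** Consider a family of laws of vectors of flows that contains the independent Poisson ones. Suppose that it is closed under limits in distribution, superposition, random splitting, dropping components, and passage of several components through a shared station of load at most $\rho$. By Theorem 1, it contains every stationary law with finite positive intensities.

**(b) Uncertainty sets are not preserved.** Fix $\lambda$, $\Gamma$ and $\alpha>1$, and choose $m$ so that the right side of Eq. (1) is positive. Approximate a process of intensity $\lambda$ with batches much larger than $m/\varepsilon$. Then Eq. (1) fails for a fraction at least $1-\varepsilon$ of the jobs of a flow that entered the network as a Poisson process. This does not contradict Bandi et al. (2015), whose thinning ignores the history of a job. It shows that their closure principle does not extend to random servers with thinning by route.

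**(c) Product form is not uniformly stable.** The law $G$ may be arbitrarily close to exponential and the loads arbitrarily small. By Theorem 2, the formula $\rho/(1-\rho)$ can still be wrong by any factor. An error guarantee for it must therefore use further information, such as the size or the routes of the network.

## 6. Concluding Remarks

For positive service laws with all moments finite, we have determined the closure of the departure processes of multi-class feed-forward FCFS networks with Poisson inputs. It consists of the independent Poisson processes in the exponential case, and of all stationary point processes of the given intensities otherwise. Non-exponentiality enters the proof only through the measure $f$ in Proposition 1.

The networks we construct are large, have long routes, and use servers of very different speeds. Our results do not cover identical servers, single-class Markovian routing, or service laws with an infinite moment, and they do not concern the delay averaged over all jobs in the network. The exponent $1/11$ has not been optimized. It would be useful to know which restrictions on routes or speeds restore a nontrivial closed family of flows.
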